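\documentclass{article}

\usepackage{amssymb, amsmath, amsthm, algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\capacity}{\operatorname{capacity}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\serv}{\operatorname{service}}
\newcommand{\moves}{\operatorname{moves}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\func}[1]{\textsf{#1}}

\title{The Online Subset Assignment Problem\\ with Few Bins and Bounded Item Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study an online version of the subset assignment problem of Ghandeharizadeh, Irani and Lam. Items of integer size at most $Z$ are replicated on subsets of $d$ bins of total capacity $k$. A request names one item and gives an arbitrary non-negative service cost for each subset. Changing the subset of an item is a move and costs $1$. For every $\epsilon\in(0,1]$ we give a randomized online algorithm that never exceeds a capacity. If some offline schedule has service cost $s$ and makes $m$ moves, then the expected total cost of the algorithm against an oblivious adversary is at most
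\[
(1+\epsilon)\,s+(2dZ)^{O(d)}\,\epsilon^{-2}\log(k/\epsilon)\,(m+k).
\]
For fixed $d$ and $Z$, the randomized competitive ratio is therefore $\Theta(\log k)$, as it is for ordinary paging, even though the LP relaxation has an unbounded integrality gap. One consequence is an $O(\log k)$ ratio for paging with a fixed number of heterogeneous slot types, with no laminarity assumption. Some restriction on move costs is necessary: with unit items and two bins whose move costs differ by a factor of $\Theta(k^2)$, the ratio can be $\Omega(k)$.
\end{abstract}

\section{Introduction}

In the \emph{subset assignment problem} of Ghandeharizadeh, Irani and Lam~\cite{GIL}, each item is stored on a subset of $d$ bins of limited capacity and pays a cost that depends on that subset. All the costs are known at the outset. We ask how well one can do when they arrive over time. In the \emph{online subset assignment problem}, a request names an item and lists the cost of serving it from each of the $2^d$ subsets. The algorithm may first rearrange the bins, paying $1$ for each item whose subset changes, and it then pays the listed cost. As in the static problem, the costs need not be monotone, submodular or bounded. Sizes are integers between $1$ and $Z$, and the capacities sum to $k$.

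With one bin and unit sizes the problem contains paging, whose randomized competitive ratio is $\Theta(\log k)$~\cite{Fiat}. The same ratio holds for a single cache with arbitrary page sizes and fetching costs~\cite{ACER}. For several caches, the logarithmic and polylogarithmic bounds that we know of rely on particular cost structures. Awerbuch, Bartal and Fiat~\cite{ABF} obtain a logarithmic ratio for replicated pages under the access costs of a uniform network. Buchbinder, Chen and Naor~\cite{BCN} obtain $O(\log^2 k)$ when each page has a fixed set of admissible slots. The closest model to ours is that of Chrobak et al.~\cite{Chrobak}, in which a request names a page and a set of slots, one of which must hold a copy. They prove a ratio of $O(h^2\log k)$ when the requestable sets form a laminar family of height $h$. For other families, their upper bounds are at least linear in $k$.

Replication obstructs the usual method of solving a relaxation online and rounding it. Take four unit bins and two unit items. Requests to the first item are free if it occupies bins $1$ and $2$, or bins $3$ and $4$. Requests to the second are free if it occupies bins $1$ and $3$, or bins $2$ and $4$. Otherwise a request costs $1$. Splitting each item evenly between its two choices fits in the bins and is free forever. However, if the two items are requested alternately, every integral schedule pays at least $1$ for every two requests.

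We show that the ratio is nevertheless logarithmic when $d$ and $Z$ are fixed. For every $\epsilon\in(0,1]$, our algorithm has expected cost at most
\begin{equation}\label{eq:goal}
(1+\epsilon)\serv(y)+K\,(\moves(y)+k)
\end{equation}
for every offline schedule $y$, where $K=(2dZ)^{O(d)}\epsilon^{-2}\log(k/\epsilon)$ (Theorem~\ref{thm:main}). The adversary is oblivious, the algorithm has the same capacities as $y$, and $K$ does not depend on the number of items. Only the moves of $y$ are multiplied by $K$, while its service cost is matched to within $1+\epsilon$. Guarantees of this kind were introduced for paging by Blum, Burch and Kalai~\cite{BBK} and were studied under matroid constraints in~\cite{BCNS}. In the model of~\cite{Chrobak}, we obtain a ratio of $(2d)^{O(d)}\log k$ for every family that distinguishes only $d$ types of slots, laminar or not (Corollary~\ref{cor:slots}).

General-purpose methods do not give such a bound. The problem is a metrical task system with exponentially many states, so the squared-logarithmic ratio for those systems~\cite{BCLL} is polynomial in $k$ here. The algorithm for chasing positive bodies~\cite{BBLS} keeps a fractional solution and exceeds the packing constraints by a factor of $1+\epsilon$.

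Our algorithm follows the perturbed leader, as in Kalai and Vempala~\cite{KV}. For a single cache, Mukhopadhyay and Sinha~\cite{MS} observed that this leader replaces at most one page per request, and they bounded its regret against a static placement. To control the leader with several bins, we use the Steinitz lemma in the manner of~\cite{EW,EHK}. To compete with a moving schedule, the algorithm must also forget old costs, a familiar principle in tracking the best expert~\cite{HW}. Our main step is a rule for forgetting that works in spite of the integrality gap. It replaces the accumulated costs by the truncated reduced costs of the static LP. The resulting error is bounded independently of the costs being forgotten (Lemma~\ref{lem:forget}).

If move costs vary between $1$ and $\rho$, the same algorithm is $O(\rho K)$-competitive. Polynomial dependence on $\rho$ cannot be avoided, because two bins with different move costs can force a ratio of $\Omega(\sqrt{\rho})$ (Theorem~\ref{thm:lower}). We do not know whether $K$ can be made polynomial in $d$. We also leave open the case of move costs that depend arbitrarily on the item but not on the bins. In particular, our result does not subsume~\cite{ACER}.

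\subsection{Motivation}

The bins in~\cite{GIL} are three or four memory banks built from different technologies. A read is served by the fastest copy of an item, and a write must reach every copy. Copies on reliable banks reduce the expected cost of recovery. An extra copy can thus help or hurt, which is the reason for allowing arbitrary costs.

Because popularity changes, the authors of~\cite{GIL} suggest solving the static problem periodically on recent statistics and reorganizing the cache. This leaves one to decide which statistics to keep, when to discard them, and whether a reorganization is worth its cost. Our algorithm makes these decisions with a worst-case guarantee, for items that occupy a bounded number of blocks and have comparable move costs. Its subroutines are the static problem and its LP relaxation.

When the workload is stable, we may take $y$ in \eqref{eq:goal} to be the best static placement in hindsight. The algorithm then pays at most $1+\epsilon$ times its service cost, plus a term independent of the number of requests. When the workload changes, the extra charge is proportional to the number of items that $y$ relocates.

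\section{Problem Definition}

The bins are $\mathcal{B}=\{1,\dots,d\}$. They have positive integer capacities with sum $k\ge2$. There is a finite set of items, and $\size(p)\in\{1,\dots,Z\}$ for each item $p$. A \emph{placement} $x$ gives every item an \emph{option} $x_p\subseteq\mathcal{B}$ such that
\[
\sum_{p:\,b\in x_p}\size(p)\le\capacity(b)\qquad\text{for all }b\in\mathcal{B}.
\]
Let $\dist(x,x')$ be the number of items on which $x$ and $x'$ differ.

Request $t$ consists of an item $p_t$ and a function $c_t:2^{\mathcal{B}}\to[0,\infty]$. We write $c_t(x)$ for $c_t(x_{p_t})$ and assume that this is finite for some placement. A \emph{schedule} is a sequence of placements $y=(y_0,y_1,\dots)$. Unless stated otherwise, $y_0$ assigns $\emptyset$ to every item. The cost of $y$ is the sum of
\[
\serv(y)=\sum_t c_t(y_t)\qquad\text{and}\qquad \moves(y)=\sum_t\dist(y_{t-1},y_t).
\]
An online algorithm knows $Z$ and the capacities, and chooses its $t$-th placement after seeing request $t$. The request sequence is finite and is fixed before the algorithm makes any random choice. As usual, a competitive ratio allows an additive term that does not depend on the sequence. We let an algorithm pass through several placements between two requests, since skipping them could only lower its cost.

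The following lemma lets us assume that all requests take values in $[0,\beta]$, where $\beta=2(dZ+1)$. Its proof is in the Appendix.

\begin{lemma}\label{lem:bounded}
If an online algorithm achieves the bound \eqref{eq:goal} on all sequences with values in $[0,\beta]$, then some online algorithm achieves it on all sequences.
\end{lemma}

As in~\cite{GIL}, we turn the capacity constraints into equations. For each bin $b$, add $\capacity(b)$ \emph{fillers}. These are items of size $1$ that are never requested and whose only options are $\emptyset$ and $\{b\}$. Let $N$ be the number of items, fillers included, and let $X$ be the set of placements that fill every bin exactly. A member of $X$ stores at most $k$ items, so any two members are within distance $2k$.

Write $a(p,S)\in\mathbb{Z}^d$ for $\size(p)$ times the indicator vector of $S$. The LP relaxation of $X$ is the polytope $P$ of all $u\ge0$ such that
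\[
\sum_S u(p,S)=1\ \text{ for all }p,\qquad \sum_{p,S}u(p,S)\,a(p,S)=(\capacity(b))_{b\in\mathcal{B}}.
\]
We identify $X$ with the $0/1$ points of $P$. A \emph{table} $f$ has a real entry $f(p,S)$ for each item and each of its options. It defines the linear function $f(u)=\sum_{p,S}f(p,S)u(p,S)$. A request is a non-negative table supported on one item.

\section{Preliminaries}

The algorithm keeps a table that summarizes past requests and occupies the best placement for a random perturbation of it. To analyze this, we need to repair a placement on a few items without disturbing many others. We also need to relate the best placement to the best point of $P$. The number of items involved is governed by
\[
G=(2dZ+1)^d\qquad\text{and}\qquad H=dG .
\]

\subsection{Augmentations}

We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov~\cite{GS}. If vectors in $\mathbb{R}^d$ sum to zero and each has norm at most $Z$, for any fixed norm, then they can be ordered so that every partial sum has norm at most $dZ$. The following consequence is from~\cite{EHK}. Its zero-sum parts are integral counterparts of the augmentations in~\cite{GIL}.

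\begin{lemma}\label{lem:split}
A finite family of vectors in $\{-Z,\dots,Z\}^d$ that sums to zero can be partitioned into parts that each sum to zero and have at most $G$ members.
\end{lemma}

\begin{proof}
Partition the family into minimal non-empty zero-sum parts, and order each part by the Steinitz lemma for the maximum norm. By minimality, its non-empty partial sums are distinct. They lie in $\{-dZ,\dots,dZ\}^d$, which has $G$ elements.
\end{proof}

An item $p$ is \emph{fractional} in $u\in P$ if $0<u(p,S)<1$ for some $S$. Its \emph{load} is $a_p(u)=\sum_S u(p,S)a(p,S)$. A set $I$ of items is \emph{balanced} for $u,v\in P$ if $\sum_{p\in I}a_p(u)=\sum_{p\in I}a_p(v)$. Let $u[I\gets v]$ agree with $v$ on $I$ and with $u$ elsewhere. If $I$ is balanced, then $u[I\gets v]$ and $v[I\gets u]$ both lie in $P$. For every table $f$,
\begin{equation}\label{eq:swap}
f(u[I\gets v])+f(v[I\gets u])=f(u)+f(v).
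\end{equation}

\begin{lemma}\label{lem:exchange}
Let $u\in P$ and $z\in X$, and let $U$ be a set of items containing all those that are fractional in $u$. There is a set $I\supseteq U$ that is balanced for $u,z$ and has $|I|\le G|U|$. Moreover, $u[I\gets z]\in X$.
\end{lemma}

\begin{proof}
The vectors $v_p=a_p(z)-a_p(u)$ lie in $[-Z,Z]^d$ and sum to zero. They are integral for $p\notin U$, so $\sum_{p\in U}v_p$ is integral too. The entries of this sum have absolute value at most $Z|U|$. We can therefore replace the vectors $v_p$, $p\in U$, by vectors in $\{-Z,\dots,Z\}^d$ with the same sum. Apply Lemma~\ref{lem:split} to the new family, and let $I$ be the union of the parts that meet $U$. Since $I$ contains all of $U$, the original vectors also sum to zero over $I$, and $u[I\gets z]$ has no fractional item.
\end{proof}

\subsection{Basic Feasible Assignments}

The basic feasible assignments are the vertices of $P$. A vertex is rational and has at most $N+d$ positive coordinates, so it has at most $d$ fractional items~\cite{GIL}. We first record a proximity bound in the style of~\cite{EW}.

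\begin{lemma}\label{lem:proximity}
Suppose that a table $f$ has a unique minimizer $x$ over $X$, and that the vertex $u$ minimizes $f$ over $P$. Then $x$ and $u$ agree on all but at most $H$ items.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exchange} to $u$ and $x$, with $U$ the set of fractional items of $u$. We have $f(x[I\gets u])\ge f(u)$, so \eqref{eq:swap} gives $f(u[I\gets x])\le f(x)$. By uniqueness, $u[I\gets x]=x$.
\end{proof}

The next lemma says that a bounded perturbation cannot bring an expensive option into the LP optimum.

\begin{lemma}\label{lem:support}
Let $\ell$ be a non-negative table whose minimum over $P$ is $0$, and let $\xi$ be a table with entries in $[0,R]$. If the vertex $u$ minimizes $\ell-\xi$ over $P$, then $\ell(p,S)\le GR$ whenever $u(p,S)>0$.
\end{lemma}

\begin{proof}
Let $v$ be a vertex with $\ell(v)=0$, so that $\ell$ vanishes on the support of $v$. Choose a positive integer $q$ for which $qu$ and $qv$ are integral. For each item, pair the units by which $qu$ exceeds $qv$ with the units by which $qv$ exceeds $qu$. Each pair is a \emph{transfer} $(p,S,S')$ of one unit from option $S$ to option $S'$. It has $\ell(p,S')=0$ and changes the load by $a(p,S')-a(p,S)$. These load changes sum to zero, and we partition them by Lemma~\ref{lem:split}.

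Suppose that $u(p,S)>0$ and $\ell(p,S)>0$. Then $v(p,S)=0$, so some transfer leaves $(p,S)$. Apply all the transfers in its part to $u$, each with magnitude $1/q$. Every coordinate stays between its values in $u$ and $v$, and all the equations are preserved, so the result lies in $P$. The value of $\ell$ falls by at least $\ell(p,S)/q$, and the value of $-\xi$ rises by at most $GR/q$. The claim follows from the optimality of $u$.
\end{proof}

\section{The Algorithm}

We first give an algorithm \func{Track} for a known set of items. Its guarantee depends on $\log N$, and Section~\ref{sec:epochs} removes this dependence. Fix $\delta\in(0,1]$ and set
\[
\sigma=\frac{G}{\delta},\qquad R=\sigma\ln(2^dN^2),\qquad L=2GR,\qquad \Delta=6HGR,\qquad T=\frac{\Delta}{\delta}.
\]
Note that $3\le G\le\sigma\le R$ and $\beta+2\le2G\le\Delta\le T$.

At the start, \func{Track} draws a table $\xi$ of independent exponential random variables of mean $\sigma$. It makes no other random choice. For a table $f$, let
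\[
V(f)=\min_{x\in X}(f-\xi)(x),
\]
and let the \emph{leader} $\lead(f)$ be a placement attaining this minimum. If $f$ does not depend on $\xi$, the leader is unique with probability $1$.

To forget, we use the LP $\min_{u\in P}g(u)$. By duality, there are numbers $\mu_p$ and a vector $\lambda\in\mathbb{R}^d$ for which the \emph{reduced costs}
\[
r(p,S)=g(p,S)-\mu_p-\lambda\cdot a(p,S)
\]
are non-negative and satisfy $r(u)=g(u)-\min_P g$ for all $u\in P$. Choose them by any deterministic rule. Then $\func{Forget}(g)$ is the table with entries $\min\{r(p,S),L\}$.

\begin{algorithm}
\begin{tabbing}
\qquad\=\qquad\=\qquad\=\kill
Draw $\xi$. Set the tables $\ell$ and $C$ to $0$, and move to $\lead(0)$.\\
\textbf{for} each request $c$\\
\> $C=C+c$\\
\> Move to $\lead(\ell+C)$ and serve the request.\\
\> \textbf{if} $\min_{x\in X}C(x)\ge T$ \quad (The current phase is complete.)\\
\>\> $\ell=\func{Forget}(\ell+C)$\\
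\>\> $C=0$\\
\>\> Move to $\lead(\ell)$.
\end{tabbing}
\caption{\func{Track}}
\end{algorithm}

The calls to \func{Forget} divide the requests into \emph{phases}. The tables $\ell$ and $C$, and hence the phases, depend only on the requests. Only finitely many tables occur in the analysis, so we may assume that all their leaders are unique. The minimizations over $X$ can be done by dynamic programming over the at most $(k+1)^d$ load vectors. We do not try to optimize the running time.

\subsection{The cost of serving a request}

\begin{lemma}\label{lem:step}
Let $f$ be a fixed table and $c$ a request. If $x=\lead(f)$ and $x'=\lead(f+c)$, then
\[
\E\,[c(x')+\dist(x,x')]\le(1+\delta)\,\E\,[V(f+c)-V(f)].
\]
\end{lemma}

\begin{proof}
We have $V(f+c)=(f-\xi)(x')+c(x')\ge V(f)+c(x')$. It remains to show that $\E\dist(x,x')\le\delta\,\E[V(f+c)-V(f)]$. By adding the entries of $c$ one at a time and using the triangle inequality, we may assume that its only non-zero entry is $c(p,S)=\gamma$.

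Lemma~\ref{lem:exchange} gives a set $I\ni p$ of at most $G$ items that is balanced for $x,x'$. Since $c(x[I\gets x'])=c(x')$, equation \eqref{eq:swap} gives
\[
(f-\xi)(x'[I\gets x])+(f+c-\xi)(x[I\gets x'])=V(f)+V(f+c).
\]
Each term on the left is at least the corresponding term on the right, so they are equal. By uniqueness, $x'[I\gets x]=x$. Hence $\dist(x,x')\le G$.

Now condition on all entries of $\xi$ other than $\zeta=\xi(p,S)$. If all or none of the members of $X$ put $p$ on $S$, then $x=x'$ and there is nothing to prove. Otherwise, there are constants $A$ and $A'$ such that
\[
V(f)=\min\{A-\zeta,\,A'\},\qquad V(f+c)=\min\{A+\gamma-\zeta,\,A'\},
\]
where the first terms come from the placements that put $p$ on $S$. Let $\tau=A-A'$. The leader changes only if $\tau\le\zeta\le\tau+\gamma$, and $V(f+c)-V(f)=\min\{\gamma,(\zeta-\tau)^+\}$. The density of $\zeta$ at any real $\theta$ is at most $\Pr[\zeta>\theta]/\sigma$. Under the conditioning, therefore,
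\[
\Pr[x\ne x']\le\frac1\sigma\int_\tau^{\tau+\gamma}\Pr[\zeta>\theta]\,d\theta=\frac1\sigma\,\E[V(f+c)-V(f)].
\]
Multiply by $G=\delta\sigma$ and average over the other entries of $\xi$.
\end{proof}

\subsection{The cost of forgetting}

For a table $f$ and a placement $z\in X$, define the potential
\[
\Phi(f,z)=V(f)-f(z).
\]
It satisfies $\Phi(f,z)\le-\xi(z)\le0$. Let $\xi^*$ be the largest entry of $\xi$. There are at most $2^dN$ entries, so the choice of $R$ gives
\begin{equation}\label{eq:tail}
\Pr[\xi^*>R]\le\frac1N\qquad\text{and}\qquad\E(\xi^*-R)^+\le\frac{\sigma}{N}.
\end{equation}

Because of the integrality gap, truncating the reduced costs can lower $V$ by an arbitrarily large amount. The next lemma shows that the cost of every placement then falls by almost as much.

\begin{lemma}\label{lem:forget}
Let $g$ be any fixed table, let $\ell=\func{Forget}(g)$, and fix $z\in X$. Then
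\[
\E\dist(\lead(g),\lead(\ell))\le\Delta\qquad\text{and}\qquad\E\,\Phi(g,z)\le\E\,\Phi(\ell,z)+\Delta.
\]
\end{lemma}

\begin{proof}
Let $r$ be the reduced costs of $g$. Since $g-r$ is constant on $P$, we have $\lead(g)=\lead(r)$ and $\Phi(g,z)=\Phi(r,z)$. Write $r=\ell+e$, where $e\ge0$ is the part removed by truncation. The minimum of $\ell$ over $P$ is $0$, because $0\le\ell\le r$.

Suppose first that $\xi^*\le R$, and let $u$ be a vertex minimizing $\ell-\xi$ over $P$. By Lemma~\ref{lem:support}, every option in the support of $u$ has $\ell(p,S)\le GR<L$. Thus $e$ vanishes on that support. As $e\ge0$, the vertex $u$ also minimizes $r-\xi$. By Lemma~\ref{lem:proximity}, each of $\lead(r)$ and $\lead(\ell)$ agrees with $u$ on all but $H$ items. Their distance is therefore at most $2H$.

Next apply Lemma~\ref{lem:exchange} to $u$ and $z$, with $U$ the set of fractional items of $u$. We obtain $w=u[I\gets z]\in X$ with $|I|\le H$. Outside $I$, the placement $w$ uses only options on which $e$ vanishes. On $I$, it agrees with $z$. Hence $e(w)\le e(z)$. The entries of $\ell-\xi$ lie in $[-R,L]$, so
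\begin{align*}
V(r)&\le(\ell-\xi)(w)+e(w)\\
&\le(\ell-\xi)(u)+H(L+R)+e(z)\\
&\le V(\ell)+H(L+R)+e(z).
\end{align*}
Subtracting $r(z)=\ell(z)+e(z)$ gives $\Phi(r,z)\le\Phi(\ell,z)+H(L+R)$.

If $\xi^*>R$, we use the crude bounds $\dist\le N$, $\Phi(r,z)\le0$ and $\Phi(\ell,z)\ge-N(L+\xi^*)$. By \eqref{eq:tail}, this event contributes at most $1$ to the expected distance and at most $L+R+\sigma$ to the expected difference of potentials. The totals are at most $2H+1$ and $(H+2)(L+R)$, and both are at most $\Delta$.
\end{proof}

\subsection{Comparison with an offline schedule}

In this subsection the offline schedule $y$ may start at any placement. Extend each $y_t$ to a member $\bar y_t$ of $X$ by filling the free space in each bin with its lowest-numbered fillers. One move of $y$ changes at most $dZ$ fillers, so
\[
\bar m:=\moves(\bar y)\le(dZ+1)\moves(y)=\frac{\beta}{2}\moves(y).
\]
Number the phases $1,\dots,J$. The last phase is incomplete and may be empty. Let $\ell_j$ be the table $\ell$ during phase $j$, and let $C_j$ be the sum of the requests in that phase. Let $s_j$ and $m_j$ be the service cost and the number of moves of $\bar y$ in the phase, and let $y^j$ be its placement just before the phase. We replace $\bar y$ by one fixed placement per phase.

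\begin{lemma}\label{lem:static}
For each $j$ there is a $z_j\in X$ with
\[
\dist(z_j,y^j)\le Gm_j\qquad\text{and}\qquad C_j(z_j)\le s_j+2Tm_j.
\]
Furthermore, $(J-1)\Delta\le\delta\serv(y)+\Delta\bar m$.
\end{lemma}

\begin{proof}
If $m_j=0$, take $z_j=y^j$. Otherwise, let $w$ minimize $C_j$ over $X$. Before the last request of the phase the minimum was less than $T$, so $C_j(w)\le T+\beta\le2T$. Apply Lemma~\ref{lem:exchange} to $y^j$ and $w$, with $U$ the set of items that $\bar y$ moves in the phase. Take $z_j=y^j[I\gets w]$, and note that $|I|\le Gm_j$. The items in $I$ contribute at most $C_j(w)$ to $C_j(z_j)$. The others are never moved by $\bar y$ in the phase, so they contribute at most $s_j$.

In a complete phase, either $m_j\ge1$ or $s_j=C_j(y^j)\ge T$. Hence $J-1\le\serv(y)/T+\bar m$. Multiplying by $\Delta=\delta T$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:track}
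For every schedule $y$, starting at any placement, the expected cost of \func{Track} is at most
\[
(1+4\delta)\serv(y)+5\beta T\moves(y)+10kR.
\]
\end{lemma}

\begin{proof}
Let $D=\sum_j\E[V(\ell_j+C_j)-V(\ell_j)]$. The initial move costs at most $2k$. By Lemmas~\ref{lem:step} and~\ref{lem:forget}, the expected cost of \func{Track} is at most
\begin{equation}\label{eq:cost}
2k+(1+\delta)D+(J-1)\Delta.
\end{equation}
The placements $z_j$ of Lemma~\ref{lem:static} do not depend on $\xi$. By the definition of $\Phi$,
\[
D=\sum_{j=1}^J\Big(C_j(z_j)+\E\,\Phi(\ell_j+C_j,z_j)-\E\,\Phi(\ell_j,z_j)\Big).
\]
For $j<J$, the entries of $\ell_{j+1}$ lie in $[0,L]$, so Lemma~\ref{lem:forget} gives
\[
\E\,\Phi(\ell_j+C_j,z_j)\le\E\,\Phi(\ell_{j+1},z_{j+1})+\Delta+L\dist(z_j,z_{j+1}).
\]
Here $\dist(z_j,z_{j+1})\le Gm_j+m_j+Gm_{j+1}$, so these distances sum to at most $3G\bar m$. The potentials now telescope. Since $\ell_1=0$, the two remaining terms satisfy
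\[
\Phi(\ell_J+C_J,z_J)-\Phi(0,z_1)\le\xi(\lead(0))-\xi(z_J)\le2k\xi^*,
\]
and $\E\,\xi^*\le2R$ by \eqref{eq:tail}. Using Lemma~\ref{lem:static} and $3GL\le\Delta\le T$, we obtain
\begin{align*}
D&\le\serv(y)+2T\bar m+(J-1)\Delta+3GL\bar m+4kR\\
&\le(1+\delta)\serv(y)+4T\bar m+4kR.
\end{align*}
Thus \eqref{eq:cost} is at most $(1+4\delta)\serv(y)+9T\bar m+10kR$. Finally, $9\bar m\le5\beta\moves(y)$.
\end{proof}

\subsection{Analysis of the competitive ratio}\label{sec:epochs}

The additive term in Lemma~\ref{lem:track} depends on $N$ only through $R$. This allows us to run \func{Track} on a bounded pool of items and restart it when the pool is used up.

The pool has $h$ \emph{placeholders} of each size $1,\dots,Z$, so $N=Zh+k$. We take $h$ to be the least positive integer such that
\begin{equation}\label{eq:pool}
h\ge k+\frac{12kR}{\delta}=k+\frac{12kG}{\delta^2}\ln\big(2^d(Zh+k)^2\big).
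\end{equation}
The right side is logarithmic in $h$, and both $Z$ and $2^d$ are at most $G$. Hence $h\le(kG/\delta)^{O(1)}$ and $R=O(G\delta^{-1}\log(kG/\delta))$.

The full algorithm works in \emph{epochs}. An epoch begins with empty bins and a fresh copy of \func{Track} on the pool. A real item stays on $\emptyset$ until it has paid a service cost of at least $1$ in the epoch. It is then \emph{admitted}: it is bound to the first unused placeholder of its size and copies that placeholder's option from then on. Its later requests are forwarded to \func{Track}. Once $h$ items have been admitted, the bins are emptied and the epoch is complete.

The real items occupy a subset of the space that \func{Track} assigns to the placeholders, so the capacities are respected. The epochs, the bindings and the forwarded sequences depend only on the requests.

\begin{theorem}\label{thm:main}
Consider online subset assignment with $d$ bins of total capacity $k\ge2$, integer sizes at most $Z$, and unit move costs. For every $\epsilon\in(0,1]$ there is a randomized online algorithm such that, for every request sequence fixed in advance and every schedule $y$, its expected cost is at most
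\[
(1+\epsilon)\serv(y)+K\,(\moves(y)+k).
\]
Here $K=O\big(d^2ZG^3\epsilon^{-2}\log(kG/\epsilon)\big)$, with $G=(2dZ+1)^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounded}, we may assume that the requests take values in $[0,\beta]$. Set $\delta=\epsilon/5$. Consider an epoch in which $y$ has service cost $s$ and makes $m$ moves. Write $s=s'+s''$, where $s'$ is paid on forwarded requests.

Define a schedule for the pool as follows. A placeholder that is bound at some time in the epoch follows its item's options in $y$ from the start of the epoch. The other placeholders stay on $\emptyset$. On the forwarded sequence, this schedule is feasible, has service cost $s'$ and makes at most $m$ moves. By Lemma~\ref{lem:track}, the expected cost of \func{Track} is at most $(1+4\delta)s'+5\beta Tm+10kR$. This also covers the cost of copying \func{Track}. Indeed, if an item must be loaded on admission, then its placeholder made an earlier move that the full algorithm did not pay for.

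Call an item \emph{absent} if $y$ keeps it on $\emptyset$ throughout the epoch. At most $k+m$ items are not absent. On requests that are not forwarded, the algorithm pays at most $s''$ for all the absent items together, and at most $1+\beta$ for each other item. Emptying the bins costs at most $k$. Since $\beta+2\le2R$, the expected cost of the epoch is at most
\[
(1+4\delta)s+6\beta Tm+12kR.
\]

An absent item that is admitted has cost $y$ at least $1$. In a complete epoch, therefore, $s+m\ge h-k$, and \eqref{eq:pool} gives $12kR\le\delta(s+m)$. Only the last epoch can be incomplete. Summing over the epochs bounds the expected cost by
\[
(1+5\delta)\serv(y)+7\beta T\moves(y)+12kR.
\]
Take $K=7\beta T=42\beta dG^2R/\delta$, which is at least $12R$.
\end{proof}

\begin{corollary}
For fixed $d$ and $Z$ and unit move costs, the randomized competitive ratio of online subset assignment is $\Theta(\log k)$.
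\end{corollary}

\begin{proof}
For the upper bound, take $\epsilon=1$ in Theorem~\ref{thm:main}. For the lower bound, use unit items and requests that cost $\infty$ on $\emptyset$ and $0$ elsewhere. A schedule with $m$ moves gives a paging solution for cache size $k$ with at most $m$ fetches. A paging solution with $m$ fetches gives a schedule with at most $2m$ moves. The $\Omega(\log k)$ bound for paging~\cite{Fiat} therefore applies.
\end{proof}

In slot-heterogeneous paging~\cite{Chrobak}, there are $k$ slots and a known family $\mathcal{S}$ of sets of slots. A request $(p,S)$ with $S\in\mathcal{S}$ requires a copy of page $p$ in some slot of $S$. Each retrieval of a page into a slot costs $1$. Say that two slots have the same \emph{type} if they belong to the same members of $\mathcal{S}$.

\begin{corollary}\label{cor:slots}
Slot-heterogeneous paging with $k\ge2$ slots of $d$ types has a randomized $(2d)^{O(d)}\log k$-competitive algorithm.
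\end{corollary}

\begin{proof}
Make each type a bin and take $Z=1$. The request $(p,S)$ costs $0$ on the options that include a type contained in $S$, and $\infty$ on the others. A move can be carried out with at most $d$ retrievals, and a retrieval changes the options of at most two pages. Apply Theorem~\ref{thm:main} with $\epsilon=1$.
\end{proof}

\subsection{Bins with different move costs}

No logarithmic bound holds if the bins may have arbitrarily different move costs, even when $d=2$ and $Z=1$. A cheap bin lets the adversary impose arbitrary clauses on the contents of an expensive one. The proof is deferred to the Appendix.

\begin{theorem}\label{thm:lower}
For infinitely many $n$, the following holds. Take $n$ unit items and two bins of capacities $n-1$ and $n$. Let adding or removing a copy cost $1$ in the first bin and $\rho=n^2$ in the second. Then every randomized online algorithm has competitive ratio $\Omega(n)=\Omega(k)=\Omega(\sqrt\rho)$, even if all service costs are $0$ or $1$.
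\end{theorem}

\appendix

\section{Proof of Lemma~\ref{lem:bounded}}

\begin{proof}
Say that an option $S$ \emph{fits} item $p$ if $\size(p)\le\capacity(b)$ for all $b\in S$. Placements use only options that fit. Let $S_t$ minimize $c_t$ among the options that fit $p_t$, and let $\nu_t=c_t(S_t)<\infty$. Define $c'_t(S)=\min\{c_t(S)-\nu_t,\beta\}$ if $S$ fits $p_t$, and $c'_t(S)=\beta$ otherwise. Run the given algorithm on the requests $c'_t$, and let $x_t$ be its placements.

If $c_t(x_t)-\nu_t\le\beta$, serve the original request at $x_t$. Otherwise, start from $x_t$ and remove $p_t$. For each bin in $S_t$, send at most $Z$ of its items to $\emptyset$ to make room, and then put $p_t$ on $S_t$. Serve the request at this placement, which is within distance $dZ+1$ of $x_t$. The detour from $x_t$ and back adds at most $\beta=c'_t(x_t)$ moves.

In either case, the new algorithm pays at most $\nu_t$ more than the given one. Every schedule pays at least $\nu_t$ more for $c_t$ than for $c'_t$. Since $\nu_t\ge0$, the bound \eqref{eq:goal} carries over.
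\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the existence of good low-density parity-check codes~\cite{Gallager}. There are constants $\alpha\in(0,1)$ and $w$ such that, for infinitely many $n$, some binary linear code of length $n$ has dimension $r\ge\alpha n$, has minimum distance at least $\alpha n$, and is defined by at most $n$ parity checks on at most $w$ coordinates each. Its codewords are the satisfying assignments of a CNF formula $\varphi$ with at most $2^wn$ clauses. Order the coordinates so that the first $r$ bits of a uniformly random codeword are independent and uniform.

The \emph{word} of a placement is the indicator vector $u\in\{0,1\}^n$ of the items in the second bin. For a clause $\Gamma$, a \emph{sweep} requests each item once. The request to $p$ costs $0$ if $p$ has a copy in the first bin, or if the value of $u_p$ makes a literal of $\Gamma$ true. Otherwise it costs $1$. The first bin cannot hold all $n$ items. Thus an algorithm whose word falsifies $\Gamma$ throughout a sweep must move or pay for a request during that sweep.

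A \emph{test} of $\Gamma$ consists of $\rho$ consecutive sweeps, and a \emph{pass} over a formula tests each of its clauses once. If an algorithm pays less than $\rho$ in a pass, then its word is constant during the pass and satisfies the formula.

The request sequence consists of independent \emph{rounds}. In a round, choose a uniformly random codeword $v$. For $j=1,\dots,r$, let $\varphi_j$ be $\varphi$ together with the unit clauses $u_i=v_i$ for $i\le j$. \emph{Stage} $j$ consists of $n$ passes over $\varphi_j$. An algorithm either pays at least $n\rho$ in this stage or at some point holds a word that satisfies $\varphi_j$.

Fix a deterministic algorithm and an odd $j<r$, and condition on all requests through stage $j$. If the algorithm paid less than $n\rho$ in stage $j$, let $u$ be the first word satisfying $\varphi_j$ that it held in that stage. With conditional probability $1/2$, we have $v_{j+1}\ne u_{j+1}$. The algorithm then either pays at least $n\rho$ in stage $j+1$, or passes from $u$ to a different codeword at a cost of at least $\alpha n\rho$. In all cases, its expected cost in stages $j$ and $j+1$ is at least $\alpha n\rho/2$. Its expected cost per round is therefore at least $\lfloor r/2\rfloor\alpha n\rho/2=\Omega(n^2\rho)$.

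An offline schedule changes its word to $v$ at the start of the round, at a cost of at most $n\rho$. For each test, it picks an item whose bit in $v$ makes the clause true and keeps all the other items in the first bin. It pays no service cost. Apart from the initial filling of the first bin, it pays at most $2$ per test. A round has at most $rn(2^w+1)n=O(n^3)$ tests, so with $\rho=n^2$ the offline cost per round is $O(n\rho)$.

The lower bound on expected cost extends to randomized algorithms by averaging over their random choices. Letting the number of rounds grow absorbs any additive term and gives the ratio $\Omega(n)$.
\end{proof}

\end{document}
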